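\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,bm,algorithm,algorithmic,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\amax}{A_{\max}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\oV}{\overline{V}}
\newcommand{\eop}{\hfill$\blacksquare$}
\begin{document}

\title{Fast Rates for Decentralized Learning of Coarse Correlated Equilibrium in Aggregative Markov Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Huang, Mu and Chen showed that decentralized agents can learn an $\epsilon$-approximate coarse correlated equilibrium (CCE) of an aggregative Markov game in $\widetilde O(S\amax T^5/\epsilon^2)$ episodes. We improve this bound to
\[
\widetilde O\Big(\frac{S\amax}{\epsilon^2}+\frac{S\amax T^4}{\epsilon(\epsilon+\gamma)}\Big).
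\]
Here $\gamma\ge0$ is the amount by which a known joint action, such as flooding the market, pushes every agent below its equilibrium reward at the last step. Transitions are arbitrary, and $\gamma=0$ is valid in every game. For fixed $\gamma>0$ the leading term depends on the horizon only logarithmically. If the last step also has strictly dominant actions, that term disappears and the rate becomes $1/\epsilon$. A lower bound shows that the second term is optimal up to logarithms and one factor of $T$. Learning requires no communication, and the output policy uses the aggregate to detect deviations.
\end{abstract}

\begin{IEEEkeywords}
aggregative Markov games, coarse correlated equilibrium, decentralized learning, trigger strategies, fast rates
\end{IEEEkeywords}

\section{Introduction}
Agents that share an unknown environment often have to learn without seeing one another's actions or rewards. Markov games \cite{shapley} model this situation. The coarse correlated equilibrium (CCE) is the usual target, since independent no-regret learners can reach it.

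For games with $S$ states, horizon $T$ and at most $\amax$ actions per agent, V-learning finds an $\epsilon$-approximate CCE in $\widetilde O(S\amax T^5/\epsilon^2)$ episodes \cite{jin,song,mao}. A centralized model-based method needs $\widetilde O(T^4S^2\prod_iA_i/\epsilon^2)$ episodes \cite{liu}. With a simulator, $\widetilde O(T^4S\sum_iA_i/\epsilon^2)$ sampled transitions suffice \cite{li}. No bound that is uniform over all Markov games can go below $S\amax T^3/\epsilon^2$ episodes, because a single agent already needs that many \cite{domingues}.

In markets and shared resources, rewards depend on the other agents only through an aggregate such as total effort. Huang, Mu and Chen \cite{huang} studied these aggregative Markov games (AMGs) and recovered the V-learning bound with adaptive stage lengths. A sequel \cite{huang2} uses the aggregate to sharpen the regret within a stage, but has the same overall bound. This leaves a question open:
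\begin{center}
\textbf{Can aggregative rewards make a CCE cheaper to learn than the single-agent barrier suggests?}
\end{center}

They can. The aggregate shows everyone that a deviation has occurred, and moving it can hurt the deviator without identifying it. We measure this effect by a \emph{deterrence margin} $\gamma$, which depends only on the last-step rewards. Our results are as follows.
\begin{itemize}
\item A stage-based V-learning algorithm finds an $\epsilon$-approximate CCE in
$\widetilde O\big(S\amax/\epsilon^2+S\amax T^4/(\epsilon(\epsilon+\gamma))\big)$
episodes (Theorem~\ref{thm:main}). For fixed $\gamma>0$, the factor $T^5$ is removed from the leading term of \cite[Theorem 3.1]{huang}. For long horizons and $\epsilon\ll\gamma/T$, the bound lies below the single-agent barrier. The number of agents enters only through a logarithm.
\item If the last step also has dominant actions with gap $\gamma$, then $\widetilde O(S\amax T^4/(\gamma\epsilon))$ episodes suffice (Corollary~\ref{cor:fast}). This is a quadratic improvement in the accuracy.
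\item Every algorithm needs $\Omega(S\amax T^3/(\epsilon(\epsilon+\gamma)))$ episodes on that class (Theorem~\ref{thm:lower}).
\end{itemize}

The contribution is the regime $\gamma\gg\epsilon$. At $\gamma=0$ the theorem covers every game in \cite{huang}, but saves only a factor $T$, and the lower bound excludes a fast rate. For $\gamma>0$ the output contains a threat that is never carried out if all agents comply. The definition of CCE in \cite{huang} allows this, but the output need not be subgame perfect.

Deterrence by end-game punishment goes back to Beno\^{\i}t and Krishna \cite{benoit}. Threats have also been used to compute equilibria of known repeated and stochastic games \cite{littman,murray}. We use a threat to absorb statistical error. Our stages follow \cite{zhang,mao}, our output extends the certified policy of \cite{bai}, and our variance bonus is in the spirit of \cite{azar,li}.

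\textbf{Paper Organization:} Section~\ref{sec:pre} defines the model and the margin. Section~\ref{sec:main} gives the algorithm and its guarantees. Section~\ref{sec:ex} computes the margin in two examples, and Section~\ref{sec:con} concludes. The appendix contains all proofs.

\section{Preliminaries}\label{sec:pre}

\noindent\textbf{Markov game.} We use the model of \cite{huang}, with $N$ agents and $T\ge2$ steps. At step $t$ the state $s$ lies in a set $\mathcal S^t$ of size at most $S$. Agent $i$ chooses $a_i$ from a set $\mathcal A_i^t(s)$ of size at most $\amax$ and receives $r_i^t(s,\bm a)\in[0,1]$. The next state is drawn from $p^t(\cdot\mid s,\bm a)$. The initial state $s^1$ is fixed; a random one is handled by prepending a step.

\vspace{.6em}
\noindent\textbf{Aggregative Markov game.} In an AMG the rewards have the form $r_i^t(s,a_i,\sigma(\bm a_{-i}))$, and the transitions are unrestricted. We call $\sigma$ \emph{sensitive} if changing the action of one agent $i$ changes $\sigma(\bm a_{-i'})$ for every $i'\ne i$. Sums and averages are sensitive.

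\vspace{.6em}
\noindent\textbf{Correlated policy and value.} As in \cite{huang}, a correlated policy $\bm\pi$ maps a shared random seed, the past states and joint actions, and the current state to a distribution over joint actions. Let $V_{1,i}^{\bm\pi}(s^1)$ be the expected total reward of agent $i$. Let $V_{1,i}^{\star,\bm\pi_{-i}}(s^1)$ be its best value when the others follow $\bm\pi$ and it uses a history-dependent policy that is independent of the seed.

\begin{definition}\label{def:cce}
(CCE). A correlated policy $\bm\pi$ is an $\epsilon$-approximate CCE if $V_{1,i}^{\star,\bm\pi_{-i}}(s^1)-V_{1,i}^{\bm\pi}(s^1)\le\epsilon$ for every $i$.
\end{definition}

\noindent\textbf{Deterrence.} Each $s\in\mathcal S^T$ defines a one-shot game with payoffs $r_i^T(s,\cdot)$. A distribution $\mu$ over its joint actions is a $\gamma$-CCE if no agent gains more than $\gamma$ by switching to a fixed action.

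\begin{definition}\label{def:margin}
(Deterrence margin). An AMG has margin $\gamma\in(0,1]$ if $\sigma$ is sensitive and each $s\in\mathcal S^T$ has a joint action $\bm e(s)$, the \emph{sanction}, such that
\begin{equation}\label{eq:margin}
\max_b r_i^T(s,b,\bm e_{-i}(s))\le \E_{\bm a\sim\mu}\,r_i^T(s,\bm a)-\gamma
\end{equation}
for every agent $i$ and every $\gamma$-CCE $\mu$ at $s$. By convention, every game has margin $0$.
\end{definition}

A game with margin $\gamma$ has every smaller margin. For sensitive $\sigma$, compactness gives a positive margin whenever every exact last-step CCE pays each agent strictly more than its best reply to the sanction.

\vspace{.6em}
\noindent\textbf{Decentralized learning.} The agents play $K$ episodes, with no communication and no shared randomness. Rewards and transitions are unknown. An agent's decisions during learning depend only on the states and on its own actions and rewards.

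When $\gamma>0$, each agent is given $\gamma$ and its own component of the sanction. It also records the aggregate $\sigma(\bm a_{-i})$, which the algorithms of \cite{huang,huang2} use as well. This record is needed only to execute the output. If rewards are strictly monotone in the aggregate, the agent's own reward can take its place.

\section{Decentralized CCE Learning with Deterrence}\label{sec:main}

\subsection{Algorithmic Design Ideas}
Suppose that any departure from the recommended actions triggers the sanction at step $T$. A detected deviator then loses $\gamma$, which covers value errors of order $\gamma$ accumulated over the whole horizon. Only the last step, where nothing is left to threaten, needs accuracy $\epsilon$.

It is not enough to attach this trigger to a $\gamma$-approximate CCE. A fixed action may agree with the recommendation most of the time and gain a lot on the rare occasions when it differs. We therefore need regret against each action to be proportional to \emph{how often the learner played something else}. The same learner must have a variance bound, to control what the deviator can earn after detection. Algorithm~\ref{alg:bandit} has both properties.

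\subsection{Algorithm Description}
Fix $\epsilon,p\in(0,1]$ and put
\[
\iota=4\log\frac{4NS\amax KT}{p},\quad \zeta=\frac{\epsilon+\gamma}{100},\quad B=T+1.
\]
The learning parameters and the bonus for a stage of length $m$ are
\begin{gather*}
\lambda_t=\lambda:=\zeta/B^2\quad(t<T),\qquad \lambda_T=\epsilon/100,\\
\beta_t(m)=\frac{50\amax\iota^2}{\lambda_t m}.
\end{gather*}

Algorithm~\ref{alg:main} divides the visits to each pair $(t,s)$ into stages. Stage boundaries depend only on the states, so all agents agree on them. Empirical variances are normalized by $m$.

\begin{algorithm}[t]
\caption{Stage-Based V-Learning (Agent $i$)}\label{alg:main}
\begin{algorithmic}[1]
\STATE Set $\oV_{T+1,i}\equiv0$ and $\oV_{t,i}(s)\gets T-t+2$ for $t\le T$.
\STATE Set $L^t(s)\gets T$ for $t<T$, and $L^T(s)\gets1$.
\STATE At each $(t,s)$ start Algorithm~\ref{alg:bandit} with parameter $\lambda_t$.
\FOR{episode $k=1,\dots,K$ and step $t=1,\dots,T$}
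\STATE Observe $s$ and play the action $a_i$ drawn by the learner at $(t,s)$. Observe $r_i$ and $s'$.
\STATE Record $k$, $a_i$ and, if $\gamma>0$, the aggregate.
\STATE Give the learner the payoff $y=r_i+\oV_{t+1,i}(s')$.
\IF{the current stage has $m=L^t(s)$ visits}
\STATE Let $\bar y,v$ be the mean and variance of its payoffs.
\STATE $\oV_{t,i}(s)\gets\min\{T-t+2,\ \bar y+12\lambda_tv+2\beta_t(m)\}$.
\STATE $L^t(s)\gets\lfloor(1+1/T)m\rfloor$ if $t<T$, and $2m$ otherwise.
\STATE Begin a new stage and restart the learner at $(t,s)$.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:bandit} is log-barrier mirror descent \cite{wei}, written in terms of inverse probabilities. It uses the previous payoff as a baseline, as in \cite{bubeck}. It also gives a bonus to an action whose probability reaches a new low, similarly to \cite{foster}. The resulting negative regret term pays for high-probability concentration, an idea from \cite{lee}.

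\begin{algorithm}[t]
\caption{Stage Learner ($A$ actions, parameter $\lambda$)}\label{alg:bandit}
\begin{algorithmic}[1]
\STATE Set $\eta=\lambda/(8\iota)$, $y_0=0$ and $w_1(b)=\rho_0(b)=A$.
\FOR{$j=1,2,\dots$}
\STATE Set $\pi_j(b)=1/w_j(b)$, $\rho_j(b)=\max\{\rho_{j-1}(b),w_j(b)\}$.
\STATE Draw $a_j\sim\pi_j$, receive $y_j$, and set $z_j=y_j-y_{j-1}$.
\STATE $X_j(b)\gets z_j(\I[a_j=b]w_j(b)-1)$.
\STATE $u_j(b)\gets\eta X_j(b)+\frac14(\rho_j(b)-\rho_{j-1}(b))$.
\STATE $w_{j+1}(b)\gets w_j(b)-u_j(b)+\nu_j$, where $\nu_j$ is the unique number making $1/w_{j+1}$ a positive probability vector.
\ENDFOR
\end{algorithmic}
\end{algorithm}

A \emph{node} is a completed stage at some $(t,s)$. Write $x^{t,k}(s)$ for the last node completed at $(t,s)$ before episode $k$. If there is none, we call $x^{t,k}(s)$ \emph{empty}. A nonempty node at step $T$ with $m$ visits is \emph{armed} if
\[
6\lambda_T+\beta_T(m)\le\gamma.
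\]
All agents can check this condition. Algorithm~\ref{alg:out} defines the output, and each agent executes it from its own records and a shared seed. When $\gamma=0$ no node is armed, so no monitoring is needed.

\begin{algorithm}[t]
\caption{Output Policy $\bar{\bm\pi}$ (Agent $i$)}\label{alg:out}
\begin{algorithmic}[1]
\STATE Using the seed, draw $k$ uniformly from $[K]$. The alarm is off.
\FOR{$t=1,\dots,T$}
\STATE Observe $s$ and let $x=x^{t,k}(s)$.
\IF{$x$ is empty}
\STATE Play a fixed default action and set $k\gets1$.
\ELSIF{$t=T$, the alarm is on and $x$ is armed}
\STATE Play $e_i(s)$.
\ELSE
\STATE Using the seed, draw a fresh uniform visit of $x$. Set $k$ to its episode and play the recorded action.
\STATE If the aggregate differs from the recorded one, turn the alarm on.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Guarantees}

\begin{theorem}\label{thm:main}
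(Sample complexity of learning CCE). There is an absolute constant $C$ with the following property. Let an AMG have margin $\gamma\in[0,1]$, let $\epsilon,p\in(0,1]$, and let all agents run Algorithm~\ref{alg:main} for
\[
K\ge C\,S\amax\iota^3\Big(\frac1{\epsilon^2}+\frac{T^4}{\epsilon(\epsilon+\gamma)}\Big)
\]
episodes. Then $\bar{\bm\pi}$ is an $\epsilon$-approximate CCE with probability at least $1-p$.
\end{theorem}

The proof allows a stronger deviator than Definition~\ref{def:cce} does. It sees all past draws of the seed, and at each step it may either choose an action or commit to its recommendation. Thus the result does not rest on punishing an agent for being unable to comply.

\begin{corollary}\label{cor:fast}
(Rate $1/\epsilon$). Suppose in addition that, at each $s\in\mathcal S^T$, every agent has an action that beats each of its other actions by at least $\gamma$ against every $\bm a_{-i}$. With $\lambda_T=\zeta$, the conclusion of Theorem~\ref{thm:main} holds for
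\[
K\ge C\,\frac{S\amax T^4\iota^3}{\epsilon(\epsilon+\gamma)}.
\]
\end{corollary}

\begin{theorem}\label{thm:lower}
(Lower bound). Let $S\ge3$, $\amax\ge2$, $T\ge60$, $\epsilon\in(0,\frac18]$ and $\gamma\in[0,\frac18]$. Suppose an algorithm, possibly centralized, uses $K$ episodes and returns an $\epsilon$-approximate CCE with probability at least $2/3$ in every two-agent game of these sizes covered by Corollary~\ref{cor:fast}. Then
\[
K\ge\frac{(S-2)(\amax-1)\lfloor T/3\rfloor^3}{4000\,\epsilon(\epsilon+\gamma)}.
\]
\end{theorem}

\textit{Proof sketch of Theorem~\ref{thm:main}:} The full argument is in Appendix~\ref{app:main} and has four steps.

\textit{Step 1 (Regret within a stage).} An action that differs from a node's recommendation with probability $q$ gains at most $6\zeta q+\beta$, measured by the estimated values.

\textit{Step 2 (Confidence bounds).} After detection, a deviator earns at most $\oV-\gamma+O(\zeta)$. Compliance earns at least $\oV-O(\zeta)-O(U)$, where $U$ accumulates the bonuses along compliant play.

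\textit{Step 3 (Cancellation).} Before step $T$, every error of order $\zeta$ is multiplied by the probability of detection, and so is the loss $\gamma$. The gain from deviating is therefore at most $\epsilon/2+O(U)$.

\textit{Step 4 (Summation).} The bonuses scale as $1/m$, so the average of $U$ scales as $1/K$.

\textit{Key Lemmas:} The first lemma concerns an adversarial bandit problem, and its $B$ and $\lambda$ are arbitrary.

\begin{lemma}[Two regret bounds]\label{lem:bandit}
Run Algorithm~\ref{alg:bandit} for $m$ rounds. Let the vector $y_j(\cdot)\in[0,B]^A$ be chosen before $a_j$ is drawn, and let $y_j=y_j(a_j)$. Assume $48\lambda B\le1$ and $\iota\ge\log(3mA)$. Let $\bar y,v$ and $\bar y(b),v(b)$ be the empirical means and variances of $(y_j)$ and $(y_j(b))$. Let $q(b)$ be the fraction of rounds with $a_j\ne b$. With probability at least $1-7A\iota e^{-\iota}$, for every $b$,
\begin{align}
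\bar y(b)-\bar y&\le12\lambda v+4\lambda v(b)+\frac{82A\iota^2}{\lambda m},\label{eq:var}\\
\bar y(b)-\bar y&\le5\lambda B^2q(b)+\frac{41A\iota^2}{\lambda m}.\label{eq:dis}
\end{align}
\end{lemma}

For the second lemma, fix an agent and a node $x$ at step $t$. Let $\oV(x)$ be the estimate computed when $x$ was completed, and let $\beta(x)=\beta_t(m)$. Let $V(x)$ be the agent's value from $x$ when everyone complies. Let $D(x)$ and $W(x)$ be its optimal values as the stronger deviator, with the others' alarms off and on respectively. Define
\begin{equation}\label{eq:U}
U(x)=\min\{B,\ \beta(x)+\E\,U(x')\},
\end{equation}
where $x'$ is the next node under compliance and $U=0$ after step $T$. For an empty node, put $\oV(x)=T-t+2$ and $U(x)=B$.

\begin{lemma}[Confidence bounds]\label{lem:conf}
With probability at least $1-p$, every agent and every node, empty or not, satisfy
\begin{align}
W(x)&\le\oV(x)-\gamma+18\zeta,\label{eq:W}\\
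V(x)&\ge\oV(x)-9\zeta-9U(x).\label{eq:V}
\end{align}
\end{lemma}

\section{Examples}\label{sec:ex}
We compute the margin in two settings. We report no simulations.

\vspace{.6em}
\noindent\textbf{Commons games.} Let $N\ge2$. Efforts lie in a finite subset of $[0,1]$ containing $1$, and the aggregate $d$ is the others' average effort. Suppose that for some $c>0$, each agent has at each last-step state an effort $a^*$ such that, for all $a$ and $d$,
\begin{align*}
r_i^T(s,a,d)-r_i^T(s,a,1)&\ge c(1-d),\\
r_i^T(s,a^*,d)-r_i^T(s,a,d)&\ge c(a-\tfrac12).
\end{align*}
The first condition says that the others' effort is harmful. The second says that very high effort does not pay.

Take full effort as the sanction. In a $\gamma$-CCE the second condition gives $\E a_i\le\frac12+\gamma/c$ for every agent, and hence $\E d\le\frac12+\gamma/c$. Now let $a$ be the best reply to the sanction. The CCE inequality for $a$ and the first condition show that the equilibrium reward exceeds $r_i^T(s,a,1)$ by at least $c/2-2\gamma$. The game therefore has margin $c/6$, for every $N$, $T$ and transition kernel.

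\vspace{.6em}
\noindent\textbf{The Fishermen Game.} The game in \cite{huang} has two agents with efforts $3$ and $5$. Its largest effort is dominant, so it has no positive margin. Add an overfishing level $11$ and keep the reward formula of \cite{huang},
\[
\big(-\tfrac12a_i^2+\tfrac{23}2a_i+1\big)-\big(\tfrac14a^2-\tfrac12a+16\big),\qquad a=a_1+a_2 .
\]
At high stock the row agent receives
\[
\begin{array}{c|rrr}
&3&5&11\\\hline
3&9&3&-27\\
5&18&10&-26\\
11&9&-5&-59
\end{array}
\]
and at low stock it receives one unit less.

Effort $5$ is dominant and beats $11$ by at least $9$. In a $6$-CCE each agent thus plays $11$ with probability at most $2/3$. Each then earns at least $10-36\cdot\frac23-6=-20$, compared with at most $-26$ against the sanction $11$. Rescaling the range $[-60,18]$ to $[0,1]$ gives margin $1/13$. Corollary~\ref{cor:fast} applies with $\gamma=1/78$, for any horizon and any transitions.

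\section{Conclusion}\label{sec:con}
A deterrence margin at one step changes the cost of learning a CCE over the whole horizon. It moves all polynomial dependence on $T$ into a term of order $1/\epsilon$, with no assumption on the transitions and no communication during learning.

Several questions remain. Our upper and lower bounds for that term differ by a factor $T$, and we have not shown that the term $S\amax/\epsilon^2$ is necessary. It would also be useful to learn the sanction and its margin from data, and to obtain similar rates with credible threats.

\appendices
\section{Proofs of the Upper Bounds}\label{app:main}

For $\theta\ne0$ write $\sL_\theta(Y)=\theta^{-1}\log\E e^{\theta Y}$. Hoeffding's lemma states that
\begin{equation}\label{eq:hoef}
|\sL_\theta(Y)-\E Y|\le|\theta|R^2/8
\end{equation}
if $Y$ lies in an interval of length $R$. We propagate $\sL_\theta$ through the steps, as in the exponential Bellman equation \cite{fei}. We also use repeatedly that a nonnegative supermartingale starting at $1$ exceeds $e^\iota$ with probability at most $e^{-\iota}$.

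\subsection{Proof of Lemma~\ref{lem:bandit}}
Vector operations are coordinatewise, and $\|\cdot\|$ is the Euclidean norm. Put
\begin{align*}
Q&=\textstyle\sum_j(1-\pi_j(a_j))^2z_j^2,\\
Q_b&=\textstyle\sum_j(1-\pi_j(b))(y_j(b)-y_{j-1})^2.
\end{align*}

\textbf{Step 1: Stability.} Let $\delta_j=\|\pi_ju_j\|$ and
\[
\xi_j=\frac{w_{j+1}}{w_j}-1=\pi_j(\nu_j-u_j),\qquad \psi_j=1-\frac{w_j}{w_{j+1}}.
\]
We have $\langle\pi_j,\psi_j\rangle=\sum_b(\pi_j(b)-\pi_{j+1}(b))=0$ and $\xi_j=\psi_j/(1-\psi_j)$. Hence
\[
\frac{\|\psi_j\|^2}{1+\|\psi_j\|}\le\langle\xi_j,\psi_j\rangle=-\langle\pi_ju_j,\psi_j\rangle\le\delta_j\|\psi_j\|.
\]
If $\delta_j\le\frac12$, it follows that
\begin{equation}\label{eq:stab}
\|\psi_j\|\le2\delta_j\le1,\qquad\langle\xi_j,\psi_j\rangle\le2\delta_j^2.
\end{equation}

Let $h_j=\pi_j(\rho_j-\rho_{j-1})$. Then $h_1=0$. A nonzero coordinate of $h_{j+1}$ has $\rho_{j+1}=w_{j+1}$ and equals $1-\rho_j/\rho_{j+1}$. So
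\[
0\le h_{j+1}\le\min\{1,\ |\psi_j|,\ \log(\rho_{j+1}/\rho_j)\}.
\]
Since $\pi_j(b)X_j(b)=z_j(\I[a_j=b]-\pi_j(b))$,
\begin{equation}\label{eq:delta}
\delta_j\le\sqrt2\,\eta|z_j|(1-\pi_j(a_j))+\|h_j\|/4.
\end{equation}
The first term is at most $\frac14$. By induction, $\delta_j\le\frac12$ and \eqref{eq:stab} holds for all $j$.

\textbf{Step 2: Estimated regret.} We have $\sum_b\xi_j(b)=\nu_j-\|h_j\|_1/4$ and
\[
\xi_j=\psi_j+\xi_j\psi_j\le\log(w_{j+1}/w_j)+\xi_j\psi_j.
\]
By \eqref{eq:delta}, $2\delta_j^2\le8\eta^2z_j^2(1-\pi_j(a_j))^2+\|h_j\|_1/4$. Summing over $b$ and $j$ gives
\[
\sum_j\nu_j\le\frac32\sum_b\log\rho_{m+1}(b)+8\eta^2Q.
\]

Some action has $w_{j+1}(b)\le A$, and $u_j\le w_j/2$, so $\nu_j\le A$. Consequently
\[
w_{j+1}(b)-w_j(b)\le A+\eta B\big(1+\I[a_j=b]w_j(b)\big).
\]
The right side is nonnegative and has mean at most $A+1$. Thus $\E\rho_{m+1}(b)\le3mA\le e^\iota$. By Markov's inequality, $\rho_{m+1}(b)\le e^{2\iota}$ for all $b$, except with probability $Ae^{-\iota}$.

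The update rule gives $\sum_ju_j(b)\le A+\sum_j\nu_j$. Its left side equals $\eta\sum_jX_j(b)+(\rho_m(b)-A)/4$. Therefore
\begin{equation}\label{eq:est}
\sum_jX_j(b)\le\frac{5A\iota}\eta-\frac{\rho_m(b)}{4\eta}+8\eta Q.
\end{equation}

\textbf{Step 3: True regret.} The variables
\begin{align*}
M_j&=y_j(b)-y_j-X_j(b)\\
&=(y_j(b)-y_{j-1})(1-\I[a_j=b]w_j(b))
\end{align*}
are martingale differences with $|M_j|\le Bw_j(b)$. Their conditional variances are $w_j(b)$ times the summands of $Q_b$.

Fix a power of two $\varrho\in[1,2e^{2\iota})$; there are at most $5\iota$ of them. Apply $e^u\le1+u+u^2$, valid for $u\le1$, to $u=(\lambda/\varrho)M_j\I[w_j(b)\le\varrho]$. Except with probability $e^{-\iota}$,
\[
\sum_jM_j\I[w_j(b)\le\varrho]\le\lambda Q_b+\frac{\varrho\iota}\lambda=\lambda Q_b+\frac\varrho{8\eta}.
\]
Take a union bound over $b$ and $\varrho$, choose $\varrho\in[\rho_m(b),2\rho_m(b))$, and add \eqref{eq:est}. Since $8\eta\le\lambda$,
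\begin{equation}\label{eq:master}
m(\bar y(b)-\bar y)\le40A\iota^2/\lambda+\lambda(Q+Q_b).
\end{equation}

\textbf{Step 4: The two bounds.} Let $d=\bar y(b)-\bar y$. We may assume $d\ge0$. Treat $j=1$ separately and center the other terms at $\bar y$ to obtain
\[
Q\le B^2+4mv,\qquad Q_b\le B^2+2m(v(b)+d^2+v).
\]
Insert these in \eqref{eq:master}. Using $2\lambda B^2\le1/\lambda$ and $2\lambda d^2\le d/2$ gives \eqref{eq:var}.

Next let $P_b=\sum_j(1-\pi_j(b))$, so that $Q+Q_b\le B^2(mq(b)+2P_b)$. An indicator $I$ satisfies $\E e^{-I}\le e^{-\E I/2}$. Hence $P_b\le2mq(b)+2\iota$, except with probability $e^{-\iota}$ for each $b$. Now \eqref{eq:master} and $4\lambda B^2\le1/\lambda$ give \eqref{eq:dis}. The failure probabilities sum to at most $7A\iota e^{-\iota}$. \eop

\subsection{From Samples to Node Distributions}

\begin{lemma}\label{lem:soft}
Let $B,\lambda>0$ satisfy $48\lambda B\le1$, and let $\iota\ge1$. Let $y_1,\dots,y_m\in[0,B]$ be adapted, with empirical mean $\bar y$ and variance $v$. Let the law of $Y$ be the average of their $m$ conditional laws given the past. Each of the following holds with probability at least $1-(m+1)e^{-\iota}$:
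\begin{align*}
\bar y+12\lambda v&\le\sL_{48\lambda}(Y)+2\iota/(\lambda m),\\
\bar y-12\lambda v&\ge\sL_{-48\lambda}(Y)-2\iota/(\lambda m).
\end{align*}
\end{lemma}

\emph{Proof:} Let $f(z)=z+12\lambda z^2$. For $|z|\le B$ we have $|f(z)|\le\frac54|z|$. The bounds $1+u+u^2/3\le e^u\le1+u+u^2$ on $[-1,1]$ give
\[
e^{\lambda f(z)}\le1+\lambda z+14\lambda^2z^2\le1+(e^{48\lambda z}-1)/48.
\]
Let $\E_j$ denote conditional expectation given the past. With the stated probability, every $c\in\{0,B/m,\dots,B\}$ satisfies
\[
\lambda\sum_jf(y_j-c)\le\iota+\frac1{48}\sum_j\big(\E_je^{48\lambda(y_j-c)}-1\big).
\]
Take the least grid point $c\ge\sL_{48\lambda}(Y)$. The last sum is then nonpositive, so
\[
\bar y+12\lambda v\le c+\frac1m\sum_jf(y_j-c)\le\sL_{48\lambda}(Y)+\frac Bm+\frac\iota{\lambda m}.
\]
Since $B\le\iota/\lambda$, the first claim follows. Apply it to $B-y_j$ for the second. \eop

We now return to the parameters of Section~\ref{sec:main} and put $\Lambda=48\lambda$. Then $\Lambda B\le1$ and $\Lambda B^2/8=6\zeta$. Until the final summation, $\lambda_T$ may be either $\epsilon/100$ or $\zeta$; in both cases $\lambda_T\le\zeta$.

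Fix an agent $i$ and a node $x$ at $(t,s)$, with visits in episodes $k_1,\dots,k_m$ and joint actions $\bm a_1,\dots,\bm a_m$. Let $b$ be an action of agent $i$, or the symbol $\circ$ meaning ``comply''. Draw $j$ uniformly. Let $\bm a^b$ be $\bm a_j$ with component $i$ replaced by $b$, where $\bm a^\circ=\bm a_j$. Draw $s'\sim p^t(\cdot\mid s,\bm a^b)$ and put
\[
x'_b=x^{t+1,k_j}(s'),\qquad Y^b=r_i^t(s,\bm a^b)+\oV(x'_b).
\]
At $t=T$ the second summand is zero. Thus $x'=x'_\circ$. Write $q(b)=\Pr[\bm a^b\ne\bm a^\circ]$ and $\hat V(x)=\bar y+12\lambda_tv+2\beta(x)$. Expectations of these variables hold the training data fixed.

\begin{lemma}\label{lem:event}
With probability at least $1-p$, every agent, nonempty node $x$ and choice $b$ satisfy
\begin{equation}\label{eq:P1}
\E Y^b-\E Y^\circ\le\begin{cases}6\zeta q(b)+\beta(x),&t<T,\\6\lambda_Tq(b)+\beta(x),&t=T.\end{cases}
\end{equation}
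On the same event, for $t<T$,
\begin{gather}
\sL_{-\Lambda}(Y^b)\le\hat V(x)\le\sL_\Lambda(Y^\circ)+3\beta(x),\label{eq:P2}\\
\E U(x')\le\Big(1+\frac1T\Big)\frac1m\sum_jU^{t+1,k_j}+\beta(x).\label{eq:P3}
\end{gather}
Here $U^{t,k}=U(x^{t,k}(s^{t,k}))$, and $s^{t,k}$ is the state visited at step $t$ of episode $k$.
\end{lemma}

\emph{Proof:} Fix $i,t,s$ and a stage number. The length $m$ is deterministic, and we may assume $m\le K$. If the stage is unfinished after $K$ episodes, extend it by dummy rounds.

At each visit, draw a potential next state for every action $b$ of agent $i$, with the others' actions fixed. Let $y_j(b)$ be the resulting payoff. The real transition is the one for the action played. Given the past and the others' actions, this table and agent $i$'s action are independent, so we may reveal them in either order. Payoffs lie in $[0,B_t]$, where $B_t=B$ for $t<T$ and $B_T=1$. Note that $48\lambda_tB_t\le1$.

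Revealing the table first shows that Lemma~\ref{lem:bandit} applies. For the remaining estimates, reveal the joint action first. The average conditional law of $y_j(b)$ is then the law of $Y^b$, and that of $y_j$ is the law of $Y^\circ$.

The difference $y_j(b)-y_j$ lies in $[-B_t,B_t]$ and vanishes if $b$ was played. Applying \eqref{eq:hoef} conditionally gives, except with probability $e^{-\iota}$,
\[
\E Y^b-\E Y^\circ\le\bar y(b)-\bar y+\frac{\lambda_tB_t^2q(b)}2+\frac\iota{\lambda_tm}.
\]
Together with \eqref{eq:dis}, this proves \eqref{eq:P1}. The case $b=\circ$ is trivial.

For an action $b$, Lemma~\ref{lem:soft} and \eqref{eq:var} give
\[
\sL_{-\Lambda}(Y^b)\le\bar y(b)-12\lambda v(b)+\frac{2\iota}{\lambda m}\le\hat V(x).
\]
The case $b=\circ$ and the upper bound in \eqref{eq:P2} follow directly from Lemma~\ref{lem:soft}.

For \eqref{eq:P3}, note that the function $s'\mapsto U(x^{t+1,k_j}(s'))$ is determined before episode $k_j$. For $Z\in[0,B]$, convexity and $1-e^{-1/T}\ge1/(T+1)$ give
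\[
\E e^{-Z/(BT)}\le e^{-\E Z/(B(T+1))}.
\]
So, except with probability $e^{-\iota}$,
\[
m\,\E U(x')\le\Big(1+\frac1T\Big)\Big(\sum_jU^{t+1,k_j}+BT\iota\Big).
\]
This implies \eqref{eq:P3}, because $B^2\iota\le m\beta(x)$.

The total failure probability for this stage is at most $15\amax K\iota e^{-\iota}$. There are at most $NSTK$ choices of agent and stage. Since $\iota e^{-\iota}\le e^{-\iota/2}$, the union bound is at most $p$. \eop

We work on this event for the rest of the section. Because $\sigma$ is sensitive, a unilateral departure at a nonempty node turns on all the other agents' alarms at once. Alarms are irrelevant if $\gamma=0$. They are also irrelevant after an empty node, since all later nodes are then empty. The deviator thus faces a Markov decision process whose state is the node and the alarm, and whose choices are its actions and $\circ$.

\subsection{Proof of Lemma~\ref{lem:conf}}

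\textbf{Step 1: The bound on $W$ at step $T$.} We show that
\begin{equation}\label{eq:WT}
W(x)\le\oV(x)-\gamma+12\zeta.
\end{equation}
For an empty node this holds because $W(x)\le1$ and $\oV(x)=2$. For a nonempty node, $\E Y^\circ=\bar y\le\oV(x)$.

If $x$ is armed, then \eqref{eq:P1} for all agents shows that its recorded joint actions form a $\gamma$-CCE. By \eqref{eq:margin}, $W(x)\le\bar y-\gamma$.

If $x$ is not armed, then $\gamma<6\lambda_T+\beta(x)$ and no sanction is played. By \eqref{eq:P1},
\[
W(x)+\gamma\le\min\{2,\ \bar y+12\lambda_T+2\beta(x)\}\le\oV(x)+12\zeta.
\]

\textbf{Step 2: The bound on $W$ at earlier steps.} Fix any strategy of the deviator from a node $x$ at step $t$, with the alarm on. Let $G$ be its reward in steps $t,\dots,T-1$ plus the estimate $\oV$ at the node reached at step $T$. Then $0\le G\le T-t+2$.

We claim that $\E e^{-\Lambda G}\ge e^{-\Lambda\oV(x)}$. This is immediate if $t=T$ or $\oV(x)=T-t+2$. Otherwise $\oV(x)=\hat V(x)$. Conditional on the first choice $b$, backward induction and \eqref{eq:P2} give
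\[
\E e^{-\Lambda G}\ge\E e^{-\Lambda Y^b}\ge e^{-\Lambda\oV(x)}.
\]
By \eqref{eq:hoef}, $\E G\le\oV(x)+6\zeta$. Combining this with \eqref{eq:WT} proves \eqref{eq:W}.

\textbf{Step 3: The bound on $V$.} Now let $G$ be the agent's total reward from $x$ under compliance, and put $c_t=e^{\Lambda(T-t+2)}\le e$. We prove by backward induction that
\begin{equation}\label{eq:ind}
e^{\Lambda(\oV(x)-3\zeta)}\le\E e^{\Lambda G}+3\Lambda c_tU(x).
\end{equation}
We use the following consequence of the mean value theorem: if $a\le T-t+2$, $d\ge0$ and $a\le a'+d$, then $e^{\Lambda a}\le e^{\Lambda a'}+\Lambda c_td$.

If $U(x)=B$, take $a'=0$ and $d=B$. Otherwise $x$ is nonempty and $U(x)=\beta(x)+\E U(x')$. At $t=T$ we have $v\le\frac14$, so
\[
\oV(x)-3\zeta\le\bar y+2\beta(x)\le\sL_\Lambda(G)+3\beta(x),
\]
which gives \eqref{eq:ind}. At $t<T$, let $r\in[0,1]$ be the current reward. By \eqref{eq:P2},
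\[
e^{\Lambda(\oV(x)-3\zeta)}\le\E\big[e^{\Lambda r}e^{\Lambda(\oV(x')-3\zeta)}\big]+3\Lambda c_t\beta(x).
\]
The induction hypothesis and $e^\Lambda c_{t+1}=c_t$ give \eqref{eq:ind}.

Take logarithms and use $\E e^{\Lambda G}\ge1$. This yields $\oV(x)\le3\zeta+\sL_\Lambda(G)+9U(x)$, and \eqref{eq:hoef} proves \eqref{eq:V}. \eop

\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:fast}}

\textbf{Step 1: The gain from deviating.} Let $\Gamma=D-V$. We prove by backward induction that
\begin{equation}\label{eq:gain}
\Gamma(x)\le\epsilon/2+9U(x).
\end{equation}
Since $\Gamma\le T$, we may assume $U(x)<B$.

Let $t=T$. If $\lambda_T=\epsilon/100$, then \eqref{eq:gain} follows from \eqref{eq:P1}. In the setting of the corollary, the dominant action $b^*$ is the best choice and $\Gamma(x)\ge\gamma q(b^*)$. Hence
\[
\Gamma(x)\le6\zeta q(b^*)+\beta(x)\le0.06\,\epsilon+0.06\,\Gamma(x)+\beta(x),
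\]
which again gives \eqref{eq:gain}.

Let $t<T$, fix a choice $b$, and put $I=\I[\bm a^b\ne\bm a^\circ]$. The alarm goes on exactly when $I=1$. The gain from choosing $b$ and continuing optimally is
\begin{align*}
&\E[(1-I)\Gamma(x')]\\
&+\E\big[I\big(r_i^t(s,\bm a^b)+W(x'_b)-r_i^t(s,\bm a^\circ)-V(x')\big)\big].
\end{align*}
Given $I=0$, the variables $Y^b$ and $Y^\circ$ have the same law. By \eqref{eq:W}, \eqref{eq:V} and then \eqref{eq:P1}, the second term is at most
\begin{align*}
&\E Y^b-\E Y^\circ+(27\zeta-\gamma)q(b)+9\E[I\,U(x')]\\
&\qquad\le(33\zeta-\gamma)q(b)+\beta(x)+9\E[I\,U(x')].
\end{align*}
Our choice of $\zeta$ ensures that $33\zeta-\gamma\le\epsilon/2$. By induction, the first term is at most
\[
(1-q(b))\epsilon/2+9\E[(1-I)U(x')].
\]
The sum is at most $\epsilon/2+\beta(x)+9\E U(x')$, which proves \eqref{eq:gain}.

Revealing the initial index $k$ can only help the deviator. Therefore
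\begin{equation}\label{eq:root}
V_{1,i}^{\star,\bar{\bm\pi}_{-i}}(s^1)-V_{1,i}^{\bar{\bm\pi}}(s^1)\le\frac\epsilon2+\frac9K\sum_kU^{1,k}.
\end{equation}

\textbf{Step 2: Summing the bonuses.} Let $t<T$. Stage lengths are at least $T$ and grow by a factor of at least $1+1/(2T)$. Each state therefore has at most $1+3T\log K\le T\iota$ nodes. At most $ST$ visits at step $t$ find an empty node.

A node of length $m$ is found only by the visits of the next stage, of which there are at most $(1+1/T)m$. Each episode belongs to at most one node at step $t$. Summing \eqref{eq:U} and \eqref{eq:P3} over episodes gives
\begin{align*}
\sum_kU^{t,k}\le{}&STB+\frac{200S\amax T\iota^3}\lambda\\
&+\Big(1+\frac1T\Big)^2\sum_kU^{t+1,k}.
\end{align*}
At step $T$ the lengths double, so each state has at most $\iota$ nodes and
\[
\sum_kU^{T,k}\le SB+\frac{100S\amax\iota^3}{\lambda_T}.
\]
Iterate, using $(1+1/T)^{2T}\le e^2$ and $B\le1/\lambda$:
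\[
\sum_kU^{1,k}\le e^2S\amax\iota^3\Big(\frac{201T^2}\lambda+\frac{100}{\lambda_T}\Big).
\]

Finally, $1/\lambda\le400T^2/(\epsilon+\gamma)$. We have $1/\lambda_T=100/\epsilon$ in the theorem and $1/\lambda_T=100/(\epsilon+\gamma)$ in the corollary. In both cases a large enough absolute constant $C$ makes the last term of \eqref{eq:root} at most $\epsilon/2$. \eop

\section{Proof of Theorem~\ref{thm:lower}}
We adapt the waiting-state construction of \cite{domingues} and place it behind a rare transition. Put
\begin{gather*}
h=\lfloor T/3\rfloor\ge20,\qquad n=h(\amax-1),\\
\alpha=\frac\epsilon{\epsilon+\gamma},\qquad\delta=\frac{20(\epsilon+\gamma)}h\le\frac14.
\end{gather*}

\textbf{Step 1: The games.} There are $S-2$ waiting states and two absorbing states, \emph{good} and \emph{bad}. The first transition leads to a uniformly random waiting state with probability $\alpha$, and to \emph{bad} otherwise.

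At steps $2,\dots,h+1$ in a waiting state $u$, agent 1 either stays or takes one of $\amax-1$ exit actions. This gives $n$ step--action pairs, which we call exits. One unknown exit $o_u$ leads to \emph{good} with probability $\frac12+\delta$, and the others do so with probability $\frac12$. Otherwise an exit leads to \emph{bad}. Agent 1 earns $1$ in \emph{good} at each of the steps $h+2,\dots,2h+1$, all of which precede $T$. In every other situation before step $T$, an agent has one action and earns zero, and waiting states persist.

At step $T$, in every state, both agents choose from $\{0,1\}$ and
\[
r_i^T=\tfrac12(1-a_i)+4\gamma(1-a_{-i}).
\]
The aggregate is the other agent's action, so the game is an AMG with a sensitive aggregator. Action $0$ is dominant with gap $\frac12$. In a $\gamma$-CCE, $\E a_i\le2\gamma$, so each agent earns at least $\frac12-\gamma+4\gamma(1-2\gamma)\ge\frac12+\gamma$. The sanction $(1,1)$ holds it to $\frac12$. Hence Corollary~\ref{cor:fast} covers these games.

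\textbf{Step 2: A CCE finds the special exits.} For a correlated policy, let $g_u(o)$ be the probability of taking exit $o$, given that $u$ is entered. This number does not depend on the special exits, and $\sum_og_u(o)\le1$. Let $\bar g$ be the average of $g_u(o_u)$ over $u$.

Let agent 1 deviate by taking $o_u$ in each waiting state and playing $0$ at step $T$. If $s^2$ is \emph{bad}, the history before step $T$ is unchanged and the deviation loses nothing. Otherwise it loses at most $4\gamma$ at step $T$. An $\epsilon$-approximate CCE must therefore satisfy
\[
\alpha\big(h\delta(1-\bar g)-4\gamma\big)\le\epsilon,
\]
which forces $\bar g\ge\frac34$. The algorithm's output thus has $\E\bar g\ge\frac12$ in every game of the family.

\textbf{Step 3: Information.} Fix $u$ and the special exits of the other states. Let $\E_o$ refer to the game with $o_u=o$, and $\E_0$ to the game with no special exit at $u$. Let $n_o$ count the uses of exit $o$ at $u$ during learning. Then $\sum_o\E_0n_o\le K\alpha/(S-2)$.

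The relative entropy between Bernoulli laws with means $\frac12$ and $\frac12+\delta$ is $-\frac12\log(1-4\delta^2)\le4\delta^2$. The chain rule and Pinsker's inequality give
\[
\E_og_u(o)\le\E_0g_u(o)+\sqrt{2\delta^2\,\E_0n_o}.
\]
Average over $o$, over the other special exits and over $u$. By Jensen's inequality,
\[
\frac12\le\frac1n+\sqrt{\frac{2\delta^2K\alpha}{(S-2)n}}.
\]
Since $n\ge20$, we obtain $K\ge(S-2)n/(10\alpha\delta^2)$. Substituting $n$, $\alpha$ and $\delta$ gives the stated bound. \eop

\end{document}
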